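# The Number of Centers Needed for Coefficient Regularized Classification with Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** A kernel classifier trained on $m$ samples is often replaced by a combination of $N$ centers or random features. We determine how large $N$ must be, in the worst case over bounded kernels and distributions. The benchmark is a kernel ball of radius $R$, where $C\le R\le\sqrt N$. For a class of convex losses that contains the hinge, least square and logistic losses, the excess risk caused by using $N$ features has exact order $\omega(R/\sqrt N)$, where $\omega$ is the second modulus of smoothness of the loss. Random centers attain this order, and no $N$-dimensional function space chosen without the labels does better. In particular, the hinge loss needs $N$ of order $m$ to keep the rate $m^{-1/2}$. We also construct a distribution whose Bayes rule lies in the ball and on which, for $m\ge CN$, the $l_2$ coefficient scheme has excess misclassification error of order at least $R/\sqrt N$. This holds for every convex classification loss, regularization parameter and set of centers chosen independently of the sample.

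**Key–Words:** Coefficient regularization, convex loss, random features, $K$-functional, modulus of smoothness, lower bounds.

## 1 Introduction

In this paper we find the number of centers that a classification algorithm with convex loss needs in order to learn at the rate of the full kernel method.

Let $\rho$ be a probability distribution on $Z=X\times\{-1,1\}$, with marginal $\rho_X$ and regression function $f_\rho(x)=E(w|x)$. The misclassification error $\Re(f)=Prob\{f(x)\ne w\}$ is least for the Bayes rule $f_c=sgn(f_\rho)$, where $sgn(0)=1$. For a loss $V$ we write $\mathcal E(f)=\int_ZV(wf(x))\,d\rho$.

By a kernel we mean a measurable function $K:X\times Y\to[-1,1]$, together with a probability measure $\pi$ on $Y$. Given centers $\overline Y=\{y_1,\dots,y_N\}$ in $Y$, possibly repeated, put $f_\alpha=\sum_j\alpha_jK(\cdot,y_j)$. For independent samples $z=\{(x_i,w_i)\}_{i=1}^m$ from $\rho$ and $\lambda>0$, the coefficient regularized scheme is

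$$f_z=f_{\alpha_z},\qquad \alpha_z=\arg\min_{\alpha\in\mathbb R^N}\Big[\frac1m\sum_{i=1}^mV(w_if_\alpha(x_i))+\lambda N|\alpha|^2\Big],\tag{1}$$

where $|\cdot|$ is the Euclidean norm. We compare $f_z$ with the functions in

$$\mathcal B_R=\Big\{\int_YK(\cdot,y)\varphi(y)\,d\pi(y):\ \|\varphi\|_{L^2(\pi)}\le R\Big\}.\tag{2}$$

This is the ball of radius $R$ in the reproducing kernel Hilbert space of $\widetilde K(x,x')=\int_YK(x,y)K(x',y)\,d\pi(y)$. Tikhonov regularization in that space competes with $\mathcal B_R$ at the rate $R/\sqrt m$. For the hinge loss $V_h(t)=(1-t)_+$, risk bounds give misclassification bounds, because (see [22])

$$\Re(sgn(f))-\Re(f_c)\le\mathcal E(f)-\mathcal E(f_c).\tag{3}$$

Sheng and Xiang [20] studied (1) for general convex losses, with $Y=X$, $\pi=\rho_X$ and as many centers as samples. For the hinge loss and $f_c\in\mathcal B_R$, their estimate gives the rate $m^{-1/4}$. When the centers are drawn from $\pi$, scheme (1) is the random feature method. For Lipschitz losses it attains the rate $m^{-1/2}$ with about $m$ features (see [1, 14, 17]). For the least square loss about $\sqrt m$ features suffice (see [10, 18], and [21] for recent extensions). Fewer than $m$ features are obtained for Lipschitz losses under eigenvalue decay in [1, 7, 14], and a bound with $\sqrt m\log m$ features is stated under a regularity condition in [13].

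Is the choice $N=m$ forced? One might hope to avoid it with a finer analysis, better features or another convex loss. We show that, uniformly over $\mathcal B_R$, better features cannot avoid it for the hinge risk, and other losses cannot avoid it for the misclassification error of (1).

**Definition 1.** *A classification loss is a convex function $V:\mathbb R\to[0,\infty)$ which is differentiable at $0$ with $V'(0)<0$. Its modulus of smoothness is*

$$\omega(\delta)=\sup_{t\in\mathbb R}\Delta_\delta^2V(t),\qquad \Delta^2_\delta V(t)=V(t+\delta)-2V(t)+V(t-\delta).$$

*The loss is regular if $\omega(1)<\infty$ and there is $A\ge1$ such that, for each $0<\delta\le1/A$, some $t_0\in[\delta,A]$ satisfies*

$$\Delta^2_\delta V(t_0)\ge\omega(\delta)/A,\qquad V\text{ is nonincreasing on }(-\infty,t_0+\delta].\tag{4}$$

Condition (4) says that $V$ is roughest, up to a constant, at a positive margin in its nonincreasing part. The $q$-norm loss $(1-t)_+^q$ with $1\le q\le2$ is regular, with $t_0=1$ and $\omega(\delta)\asymp\delta^q$. The least square and logistic losses are regular, with $t_0=1/2$ and $\omega(\delta)\asymp\delta^2$.

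The letters $c,C$ denote positive constants which may change from line to line. They depend only on $V$ unless we say otherwise. We begin with the upper bound.

**Theorem 1.1.** *Let $V$ be a classification loss with $\omega(1)<\infty$, let $1\le R\le\sqrt m$, and put $\lambda=1/(R\sqrt m)$. Draw the centers from $\pi$, independently of each other and of $z$. Then, for every kernel and every $\rho$,*

$$E\,\mathcal E(f_z)-\inf_{f\in\mathcal B_R}\mathcal E(f)\le3\,\omega\Big(\frac R{\sqrt N}\Big)+\frac{CR}{\sqrt m}.\tag{5}$$

Theorem 1.1 follows from standard arguments. Our main results are two converses. The first shows that no choice of features improves the first term of (5).

**Theorem 1.2.** *Let $V$ be regular. There are $c,C>0$ such that, whenever $C\le R\le\sqrt N$, some kernel and some marginal $\rho_X$ on a finite set $X$ have the following property. For every random linear space $F$ of functions on $X$ with $\dim F\le N$, there is a distribution $\rho$ with marginal $\rho_X$ for which*

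$$E\inf_{f\in F}\mathcal E(f)-\inf_{f\in\mathcal B_R}\mathcal E(f)\ge c\,\omega\Big(\frac R{\sqrt N}\Big).\tag{6}$$

*The same holds for the ball of radius $R$ of the Gaussian kernel $e^{-|x-x'|^2/2}$, with $X$ contained in the unit sphere of $\mathbb R^D$ and $D\le CN$.*

The space $F$ need not be spanned by kernel sections. It may depend on the kernel, on $\rho_X$ and on the unlabeled sample. Thus (6) covers random features, leverage score sampling, Nyström subsampling and kernel principal components, followed by any training algorithm that outputs an element of $F$. For fixed $R$, the number of features needed for the rate $m^{-1/2}$ is of order $m$ for the hinge loss, $m^{1/q}$ for the $q$-norm loss, and $\sqrt m$ for the least square and logistic losses (Corollary 5.1).

This suggests saving centers by smoothing the loss. Our second converse shows that this fails for the misclassification error, under the hypothesis $f_c\in\mathcal B_R$ of [20].

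**Theorem 1.3.** *There are absolute constants $c,C>0$ such that, whenever $10\le R\le\sqrt N$, some kernel and some distribution $\rho$ with $f_c\in\mathcal B_R$ and $|f_\rho|\ge1/3$ have the following property. For every $m\ge CN$, every classification loss $V$, every $\lambda>0$ and every choice of at most $N$ centers,*

$$Prob\Big\{\Re(sgn(f_z))-\Re(f_c)\ge\frac{cR}{\sqrt N}\Big\}\ge\frac15.\tag{7}$$

No growth or smoothness condition is placed on $V$ here. The loss, the parameter and the centers may depend on $\rho$ and $m$. They may also be random, but they must be independent of $z$. It follows that the best worst-case rate of (1) is $R/\sqrt{\min(m,N)}$, and that the hinge loss with random centers attains it (Corollary 5.2). Without convexity, $O(R^2\log m)$ centers give the rate $R\sqrt{\log m/m}$ (Remark 5.1).

We now describe the closest earlier lower bounds. For the least square loss, (6) is in essence the classical bound for $L^2$ widths (see [1]). That argument does not apply to the hinge loss, since a space far from $\mathcal B_R$ may contain functions of smaller risk. Lower bounds for the absolute and square losses, with features selected from a given dictionary, are proved in [19]. Upper bounds on dimension in terms of norm are given in [9], and the number of kernel evaluations is studied in [5]. Failures of convex losses on noisy halfspaces are shown in [3, 6, 15]. In Theorem 1.3, by contrast, the hinge loss learns at the rate $R/\sqrt m$ in the full kernel space, so the obstruction is the number of centers.

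## 2 The Sample Error

As in [20], we use the $K$-functional

$$K_V^{(\overline Y)}(f,\lambda)=\inf_{\alpha\in\mathbb R^N}\big(\mathcal E(f_\alpha)-\mathcal E(f)+\lambda N|\alpha|^2\big).$$

The sample error is estimated by the leave-one-out method of [22].

**Theorem 2.1.** *Let $V$ be a classification loss with $\omega(1)<\infty$, and let $\lambda m\ge1$. For fixed centers and every bounded measurable $f$,*

$$E\,\mathcal E(f_z)-\mathcal E(f)\le K_V^{(\overline Y)}(f,\lambda)+\frac C{\lambda m}.\tag{8}$$

The proof uses one lemma, in which $V'(t)$ denotes any subgradient.

**Lemma 2.1.** *Let $V$ be a classification loss with $\omega(1)<\infty$. For $\delta>0$ and $t,u\in\mathbb R$,*

$$0\le V(t+u)-V(t)-V'(t)u\le\omega(\delta)\Big(\frac{2|u|}\delta+\frac{u^2}{\delta^2}\Big)\le\omega(\delta)\Big(1+\frac{2u^2}{\delta^2}\Big).\tag{9}$$

*Moreover,*

$$\omega(a\delta)\le6a^2\omega(\delta)\ \ (a\ge1),\qquad\omega(\delta)\ge c\delta^2\ \ (\delta\le1),\qquad V'(t)^2\le C(1+V(t)).\tag{10}$$

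**Proof.** We have $\Delta_\delta^2V(t)=\int(\delta-|s-t|)_+\,V''(ds)$. So the measure $V''$ gives mass at most $2\omega(\delta)/\delta$ to each closed interval of length $\delta$. Hence

$$|V'(t+u)-V'(t)|\le\frac{2\omega(\delta)}{\delta}\Big(1+\frac{|u|}\delta\Big),$$

and integration gives (9).

Adding (9) for $u=\pm a\delta$ gives the first part of (10). The second part follows, since $V$ is not affine and so $\omega(1)>0$. For the third, minimize over $u$ in $0\le V(t)+V'(t)u+\omega(1)(1+2u^2)$. ∎

**Proof of (8).** Put $\Phi(x)=N^{-1/2}(K(x,y_j))_j$ and $a=\sqrt N\alpha$, so that $f_\alpha=\langle a,\Phi\rangle$ and $|\Phi|\le1$. Take $m+1$ samples, and let $\hat a$ minimize

$$\frac1m\sum_{i=1}^{m+1}V(w_i\langle a,\Phi(x_i)\rangle)+\lambda|a|^2 .$$

Let $V_i$ be the $i$th loss at $\hat a$, and let $V_i'$ be the subgradient that appears in the optimality condition. Let $a^{(i)}$ be the minimizer when the $i$th term is deleted. Strong convexity gives $|\hat a-a^{(i)}|\le|V_i'|/(2\lambda m)$. By (9) with $\delta=1$ and by (10),

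$$V(w_i\langle a^{(i)},\Phi(x_i)\rangle)\le V_i+\frac{C(1+V_i)}{\lambda m}.$$

The left side has expectation $E\,\mathcal E(f_z)$. By the minimality of $\hat a$, the average of the $V_i$ is at most $V(0)$, and its expectation is at most $\mathcal E(f_\alpha)+\lambda N|\alpha|^2$ for every fixed $\alpha$. Averaging over $i$ proves (8). ∎

## 3 The Approximation Error

The upper estimate is Maurey's sampling argument combined with (9).

**Theorem 3.1.** *Let $V$ be a classification loss with $\omega(1)<\infty$, and let $f\in\mathcal B_R$. If the centers are drawn independently from $\pi$, then*

$$E\,K_V^{(\overline Y)}(f,\lambda)\le3\,\omega(R/\sqrt N)+\lambda R^2.\tag{11}$$

**Proof.** Represent $f$ by $\varphi$ as in (2), and take $\alpha_j=\varphi(y_j)/N$. Then $E\,N|\alpha|^2\le R^2$. For each $x$, the variable $f_\alpha(x)$ has mean $f(x)$ and variance at most $R^2/N$. Apply (9) with $\delta=R/\sqrt N$. The linear term has mean zero, and (11) follows. ∎

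For the lower estimate, let $X=\{-1,1\}^D$ with the uniform measure $\gamma$. For $v\in X$ put $\ell_v(x)=\langle v,x\rangle/\sqrt D$.

**Theorem 3.2.** *Let $V$ be regular. There are $c>0$ and $C_0\ge1$ such that the following holds whenever $D\ge C_0N$ and $\exp(-D^{1/6})\le\delta\le1/C_0$. There are a number $t'$ with $|t'|\le C_0$ and distributions $\rho_v$, $v\in X$, with marginal $\gamma$ and risks $\mathcal E_v$, such that every linear space $F$ of dimension at most $N$ satisfies*

$$\int_X\Big[\inf_{f\in F}\mathcal E_v(f)-\mathcal E_v(t'+\delta\ell_v)\Big]d\gamma(v)\ge c\,\omega(\delta).\tag{12}$$

Two lemmas are needed for (12). The first collects known results. We write $x_S=\prod_{j\in S}x_j$ and $\hat g(S)=\int g(x)x_S\,d\gamma$, and $\|\cdot\|_r$ is the norm of $L^r(\gamma)$.

**Lemma 3.1.** *Let $r\ge2$. The following hold with an absolute constant $C$.*

*(i) (Hypercontractivity, see [16].) Every $g$ satisfies $\sum_Sr^{-|S|}\hat g(S)^2\le\|g\|_{1+1/r}^2$. If $g$ has degree at most $k$, then $\|g\|_r\le r^{k/2}\|g\|_2$.*

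*(ii) (Talagrand, see [11].) If $\Psi$ is a seminorm on $\mathbb R^D$ with $\Psi(x)\le L|x|$, then $\|\Psi\|_r\le\|\Psi\|_1+CL\sqrt r$.*

*(iii) (Lewis [12].) Let $F$ be an $n$-dimensional space of functions on $X$ that contains the constants. There is a probability measure $\mu=\psi\gamma$ with $\psi>0$ such that $\{g/\psi:g\in F\}$ has an $L^2(\mu)$-orthonormal basis $e_1,\dots,e_n$ with $\sum_ie_i^2\equiv n$.*

*(iv) (Dual Sudakov inequality, see [11].) Let $\|\cdot\|$ be a norm on a Euclidean space with standard Gaussian vector $\Gamma$. For $s>0$, the Euclidean unit ball can be covered by at most $\exp(C(E\|\Gamma\|)^2/s^2)$ balls of radius $s$ in this norm.*

By a trigonometric polynomial we mean a finite real combination $h$ of functions $t\mapsto\cos(\sigma t+\tau)$. We put $h_v=h(\ell_v)-\int h(\ell_v)\,d\gamma$.

The next lemma is the main step. It says that a space of dimension $cD$ has small correlation with most $h_v$, when its elements are measured in the $L^1$ norm. This is the norm that a corner of the loss controls.

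**Lemma 3.2.** *Let $h$ be a trigonometric polynomial, let $D\ge D_0(h)$, and put $r=D^{1/5}$. Let $F$ be a space of dimension $n\le D$ that contains the constants. There is a set $G\subset X$ with $\gamma(X\setminus G)\le e^{-r}$ such that, for all $v$ outside a set of measure at most $e^{-r}$,*

$$\Big|\int_Gg\,h_v\,d\gamma\Big|\le C_h\Big(\sqrt{n/D}+D^{-1/10}\Big)\|g\|_1\qquad\text{for all }g\in F.\tag{13}$$

**Proof.** Take $\psi$ and $\mu$ from Lemma 3.1(iii), and write $\|\cdot\|_{p,\mu}$ for the norm of $L^p(\mu)$. Let

$$G=\{\psi\le e^r\},\qquad B=\{g/\psi:\ g\in F,\ \|g\|_1\le1\}.$$

Markov's inequality gives $\gamma(X\setminus G)\le e^{-r}$. Each $u\in B$ satisfies $\|u\|_{1,\mu}\le1$ and $\|u\|_\infty\le\sqrt n\|u\|_{2,\mu}$. Since $\|u\|_{2,\mu}^2\le\|u\|_\infty$, we obtain $\|u\|_{2,\mu}\le\sqrt n$ and $\|u\|_\infty\le n$.

*Step 1: the terms of degree at least two.* Let $g\in F$ with $\|g\|_1\le1$, and put $g_G=g1_G$. Then $|g_G|\le ne^r\le e^{2r}$, so $\|g_G\|_{1+1/r}\le e^2$. By Lemma 3.1(i), the polynomial $T_kg(v)=\sum_{|S|=k}\hat g_G(S)v_S$ satisfies

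$$\|T_kg\|_2\le e^2r^{k/2}.\tag{14}$$

Let $\Theta_k(v)$ be the supremum of $|T_kg(v)|$ over these $g$. If $\{b_i\}$ is an orthonormal basis of $T_kF$, then $\Theta_k\le e^2r^{k/2}(\sum_ib_i^2)^{1/2}$. Minkowski's inequality and Lemma 3.1(i) give

$$\|\Theta_k\|_r\le e^2r^{k/2}\Big(\sum_i\|b_i\|_r^2\Big)^{1/2}\le e^2r^k\sqrt n.\tag{15}$$

This suffices for $k\ge2$. For $k=1$ we shall prove the stronger bound

$$\|\Theta_1\|_r\le C(\sqrt n+r^2).\tag{16}$$

Put $Tu=\int_Gu(x)\,x\,d\mu\in\mathbb R^D$. Then $\Theta_1(v)=\sup_{u\in B}\langle v,Tu\rangle$, and (14) gives $|Tu|\le e^2\sqrt r$ on $B$. By Lemma 3.1(ii), it is enough to prove (16) with $\|\Theta_1\|_1$ on the left.

*Step 2: removing a few directions.* Let $\mu_G$ be the restriction of $\mu$ to $G$. It has mass at most $1$, and $\mu_G\le e^r\gamma$. Choose a maximal orthonormal system $a_1,\dots,a_l$ with $\|\langle a_i,\cdot\rangle\|_{6,\mu_G}>5$ for each $i$.

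The seminorm $\Psi(x)=(\sum_i\langle a_i,x\rangle^6)^{1/6}$ is at most $|x|$, and $\|\Psi\|_1\le\|\Psi\|_6\le(15l)^{1/6}$. Since $r\ge6$ for large $D$,

$$5l^{1/6}\le\|\Psi\|_{6,\mu_G}\le\|\Psi\|_{r,\mu_G}\le e\|\Psi\|_r\le e(15l)^{1/6}+C\sqrt r.$$

As $15^{1/6}e<5$, this gives $l\le Cr^3$. Let $P$ be the orthogonal projection onto the span of the $a_i$. Then

$$\int\sup_{u\in B}\langle v,PTu\rangle\,d\gamma(v)\le e^2\sqrt r\sqrt l\le Cr^2.$$

For $T'=(I-P)T$, maximality and Hölder's inequality give

$$|T'u|\le5\|u\|_{6/5,\mu}\le5\|u\|_{1,\mu}^{2/3}\|u\|_{2,\mu}^{1/3}.\tag{17}$$

*Step 3: chaining.* We estimate the entropy of $B$ by the interpolation method of [4]. The Gaussian vector $\Gamma=\sum_i\Gamma_ie_i$ has variance $n$ at each point, so $E\|\Gamma\|_{4,\mu}\le3^{1/4}\sqrt n$.

By Lemma 3.1(iv), a subset of $B$ of $L^2(\mu)$-diameter at most $2t$ splits into at most $\exp(Cn/s^2)$ parts of $L^4(\mu)$-diameter at most $4ts$. Take $s^2=t/32$. The inequality $\|u\|_{2,\mu}\le\|u\|_{1,\mu}^{1/3}\|u\|_{4,\mu}^{2/3}$ then shows that each part has $L^2(\mu)$-diameter at most $t$.

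Start from $\mathcal P_J=\{B\}$, where $2^J\ge2\sqrt n$. Repeated splitting gives nested partitions $\mathcal P_J,\dots,\mathcal P_0$ of $B$. The cells of $\mathcal P_j$ have diameter at most $2^j$, and $\log|\mathcal P_j|\le Cn2^{-j}$. Choose a point in each cell, with $0$ chosen in $B$. Let $u_j$ be the chosen point of the cell of $\mathcal P_j$ that contains $u$. Then

$$u=(u-u_0)+\sum_{j<J}(u_j-u_{j+1}).$$

The vector $T'(u_j-u_{j+1})$ takes at most $|\mathcal P_j|$ values, and by (17) it has length at most $C2^{j/3}$. The vectors $T'(u-u_0)$ have length at most $C$ and lie in a space of dimension at most $n$. The maximal inequality for sub-Gaussian variables gives

$$\int\sup_{u\in B}\langle v,T'u\rangle\,d\gamma(v)\le C\sqrt n+C\sum_{j\ge0}2^{j/3}\sqrt{n2^{-j}}\le C\sqrt n.$$

This proves (16).

*Step 4: summation.* We have

$$e^{i\sigma\ell_v(x)}=\prod_j\big(\cos(\sigma/\sqrt D)+iv_jx_j\sin(\sigma/\sqrt D)\big).$$

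Hence $h_v(x)=\sum_{k\ge1}c_k\sum_{|S|=k}v_Sx_S$ with $|c_k|\le(C_h/\sqrt D)^k$, and $\int_Ggh_v\,d\gamma=\sum_kc_kT_kg(v)$. By (15) and (16),

$$\Big\|\sum_{k\ge1}|c_k|\Theta_k\Big\|_r\le C_h\frac{\sqrt n+r^2}{\sqrt D}.$$

A function exceeds $e$ times its $L^r$ norm on a set of measure at most $e^{-r}$. Since $r^2/\sqrt D=D^{-1/10}$, we obtain (13). ∎

**Proof of Theorem 3.2.** We shall choose a trigonometric polynomial $h$ depending only on $V$, and numbers $\kappa>0$, $t\ge0$, $t'$ and $0<a\le b$, all bounded by $C$ in absolute value. We define $\rho_v$ by

$$p_v(x)=\rho_v(w=-1|x)=\frac a{a+b}+\kappa h_v(x).$$

Put

$$B_1(u)=V(t+u)-V(t)+au,\qquad B_2(u)=V(-t-u)-V(-t)-bu.$$

Then $\mathcal E_v(t+g)-\mathcal E_v(t)=\int H_v(x,g(x))\,d\gamma$, where

$$H_v(x,u)=(a+b)\kappa h_v(x)u+(1-p_v(x))B_1(u)+p_v(x)B_2(u).\tag{18}$$

For $D$ large and $\delta$ small, our choices will satisfy $\kappa\delta\ge c\,\omega(\delta)$ and

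$$c\kappa\le p_v\le\tfrac34,\qquad B_1(u)\ge c\kappa(|u|-2\delta)_+,\qquad B_2\ge0,\tag{19}$$

$$\mathcal E_v(t'+\delta\ell_v)\le\mathcal E_v(t)-c\kappa\delta.\tag{20}$$

*Case 1: $\omega(\delta)/\delta\to0$ as $\delta\to0$.* Then $V$ is continuously differentiable. Put $\kappa=\omega(\delta)/\delta$ and take $t_0$ from (4). We have

$$V'(t_0+\delta)-V'(t_0-\delta)\ge\kappa/A,\qquad V'(t_0+\delta)\le0.$$

Choose $t\in[t_0-\delta,t_0+\delta]$ so that $V'(t)$ is the mean of these two derivatives. Put $t'=t$, $a=-V'(t)$ and $b=-V'(-t)$. The bounds on $B_1$ and $B_2$ in (19) hold. Also $b\ge|V'(0)|$ and $c_1\kappa\le a/(a+b)\le1/2$, with $c_1$ depending only on $V$.

Let $\xi$ be a standard normal variable. Choose a trigonometric polynomial $h\ge0$ with

$$Eh(\xi)=c_1/4,\qquad E\,\xi h(\xi)\le-5/|V'(0)|.$$

To obtain one, take a nonnegative continuous bump far to the left, extend it with a long period, pass to a Fejér mean of high degree, and normalize.

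By the central limit theorem, for large $D$ we have $h_v\ge-c_1/2$ and $\int\ell_vh_v\,d\gamma\le-4/|V'(0)|$. As $\kappa\to0$, the bounds on $p_v$ hold for small $\delta$. Finally, (9) and (18) give

$$\mathcal E_v(t+\delta\ell_v)-\mathcal E_v(t)\le-4\kappa\delta+3\omega(\delta)=-\kappa\delta .$$

*Case 2: $\omega(\delta)/\delta$ does not tend to $0$.* Take a sequence $\delta\to0$ along which this ratio is bounded below and the points $t_0$ of (4) converge to some $t$. Then $V'(t-)<V'(t+)$ and $V'(t-)<0$. Moreover $t>0$, since $V$ is differentiable at $0$. Put

$$\kappa=1,\quad a_0=-V'(t-),\quad b=-V'((-t)+),\quad p_0=\frac{a_0}{a_0+b},\quad h=-\frac{p_0}4\sin .$$

Here $0<a_0\le b$, and $\omega(\delta)\le C\delta$ by (9). Let $a=a_0-\iota$ and $t'=t-M\delta$, where $M\ge1$ and $\iota>0$ are to be chosen. For small $\iota$, the number $-a$ is interior to the subdifferential of $V$ at $t$, so (19) holds.

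By the definition of the one-sided derivatives and by (9), both $B_1(u)$ and $B_2(u)$ are at most

$$2\iota|u|+Cu_++C_\iota u^2 .$$

For large $D$ we have $\int\ell_v\sin\ell_v\,d\gamma\ge1/2$, since the limit is $e^{-1/2}$. Also $\int(\ell_v-M)_+\,d\gamma\le1/M$. Hence (18), with $u=\delta(\ell_v-M)$, gives

$$\frac{\mathcal E_v(t'+\delta\ell_v)-\mathcal E_v(t)}\delta\le-\frac{bp_0}8+2\iota(1+M)+\frac CM+C_\iota\delta(1+M^2).$$

Choose $M$ large, then $\iota$ small, and then restrict $\delta$ to be small. This gives (20).

*Conclusion in both cases.* Apply Lemma 3.2 to the sum of $F$ and the constants. Let $\theta$ be the factor multiplying $\|g\|_1$ in (13). It can be made as small as we wish by enlarging $C_0$.

On $G$ we use (18) and (19), which give

$$H_v(x,u)\ge(a+b)\kappa h_v(x)u+c\kappa(|u|-2\delta)_+ .$$

Outside $G$ we use $V\ge0$, $V(-|s|)\ge|V'(0)||s|$ and $\min(p_v,1-p_v)\ge c\kappa$, which give $H_v(x,u)\ge c\kappa|u|-C$.

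Let $v$ satisfy (13), let $f\in F$, and put $g=f-t$. For small $\theta$,

$$\mathcal E_v(f)-\mathcal E_v(t)\ge-C\kappa\theta\|g\|_1+c\kappa(\|g\|_1-2\delta)_+-Ce^{-r}\ge-C\theta\kappa\delta-Ce^{-r}.$$

For the remaining $v$, the left side is at least $-\mathcal E_v(t)\ge-C$. Together with (20), this shows that the integral in (12) is at least

$$(c-C\theta)\kappa\delta-Ce^{-r}.$$

By (10), $\kappa\delta\ge c\delta^2\ge c\exp(-2D^{1/6})$, whereas $r=D^{1/5}$. Thus (12) holds when $C_0$ is large enough. ∎

## 4 The Misclassification Error

We now construct the distribution of Theorem 1.3. All constants in this section are absolute. Let $10\le R\le\sqrt N$, and put

$$\theta=10^{-6},\qquad\tau=\theta/\sqrt N,\qquad s=10/R,\qquad\varepsilon=10^{-4}\tau/s=10^{-11}R/\sqrt N.$$

Split the coordinates of $\mathbb R^{2D}$ into two blocks $I_1,I_2$ of even size $D$. Let $\zeta$ be uniform among the vectors in $\{-\frac12,\frac12\}^{2D}$ whose sum over each block is zero. We take $D$ so large that, on any $n\le N$ coordinates, every sign pattern has probability at least $2^{-n-1}$.

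Let $\chi$ be the vector equal to $k$ on $I_k$, and let $x_*=(s,\dots,s)$. With probability $\varepsilon$, a draw from $\rho$ is $(x_*,-1)$. Otherwise it is

$$(\zeta,-1),\quad(\zeta,1)\quad\text{or}\quad(\zeta+\tau\chi,1),\qquad\text{with probabilities }\tfrac15,\ \tfrac25,\ \tfrac25 .$$

Let $X\subset[-1,1]^{2D}$ be the support of $\rho_X$. Then $|f_\rho|\ge1/3$, and $f_c=1$ except at $x_*$.

Take $Y=\{0\}\cup I_1\cup I_2$, with $K(x,0)=1$ and $K(x,j)=x_j$. Let $\pi(0)=1/2$, and spread the remaining mass uniformly. If $\bar x_k$ is the mean of $x$ over $I_k$, then

$$f_c(x)=1-\frac2s(2\bar x_1-\bar x_2),\qquad x\in X.$$

This has the form (2), with $\varphi$ equal to $2$, $-16/s$ and $8/s$ on $\{0\}$, $I_1$ and $I_2$. Since $\|\varphi\|_{L^2(\pi)}^2=2+80/s^2\le R^2$, we have $f_c\in\mathcal B_R$.

The Bayes rule uses the block means, in which $\zeta$ cancels. With only $N$ coordinates it cannot cancel, and a convex loss follows the weak positive correlation between each coordinate and the label.

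**Theorem 4.1.** *Let $V$ be any classification loss, let $\lambda>0$, and let $m\ge CN$. For any choice of at most $N$ centers that includes $0$,*

$$Prob\{f_z(x_*)\ge0\}\ge1/5.\tag{21}$$

Before proving (21) we fix notation and prove two lemmas.

Let $J$ be the set of nonzero centers. After merging repeated centers, the hypotheses are $f(x)=b+\langle\alpha,x\rangle$ with $\alpha$ supported on $J$. The penalty becomes $\lambda_0b^2+\sum_{j\in J}\lambda_j\alpha_j^2$ with positive weights. Put $u_k=\sum_{j\in I_k}\alpha_j$, so that

$$f(x_*)=b+s(u_1+u_2).$$

Let $S_*$ be the set of indices $i$ with $x_i=x_*$. Divide the other indices into $S_+$ and $S_-$ according to their labels. Let $S_0\subset S_+$ consist of those with $x_i=\zeta_i+\tau\chi$. We call the sample *typical* if

$$0.15m\le|S_-|\le0.25m,\quad|S_+|\ge0.7m,\quad|S_0|\ge0.3m,\quad|S_*|\le100\varepsilon m,\tag{22}$$

and if, for $S=S_+$ and $S=S_-$ and all $\alpha$ supported on $J$,

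$$\Big|\sum_{i\in S}\langle\alpha,x_i\rangle\Big|\le3\theta m|\alpha|,\qquad\sum_{i\in S}|\langle\alpha,x_i\rangle|\ge\frac{m|\alpha|}{50}.\tag{23}$$

**Lemma 4.1.** *If $m\ge CN$, the sample is typical with probability at least $0.98$.*

**Proof.** The last condition in (22) fails with probability at most $0.01$, by Markov's inequality. The other three fail with probability $O(1/m)$.

Now condition on the index sets. The restriction of $\sum_{i\in S}\zeta_i$ to $J$ has expected length at most $\sqrt{mN}$. Symmetrization and the contraction principle (see [11]) give

$$E\sup_{\alpha\in\mathbb R^J,\ |\alpha|\le1}\Big|\sum_{i\in S}\big(|\langle\alpha,\zeta_i\rangle|-E|\langle\alpha,\zeta\rangle|\big)\Big|\le4\sqrt{mN}.$$

So both random quantities are at most $\theta m$, except with probability $O(\sqrt{N/m})$.

Khintchine's inequality and the choice of $D$ give $E|\langle\alpha,\zeta\rangle|\ge|\alpha|/6$. Also $|\langle\alpha,\tau\chi\rangle|\le2\theta|\alpha|$. These facts and $|S|\ge0.15m$ imply (23). ∎

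Assume for now that $V$ is continuously differentiable. The function $\beta=-V'$ is nonincreasing, and $\beta_0=\beta(0)>0$. Let $Q_z$ be the objective of (1), and let $\widetilde Q_z$ be obtained from it by replacing each term $V(-f(x_*))$ by the tangent $V(0)+\beta_0f(x_*)$. Both objectives are strongly convex.

**Lemma 4.2.** *Let $z$ be typical, and let $(\alpha,b)$ minimize $\widetilde Q_z$ subject to $u_1,u_2\ge0$. Put $\beta_i=\beta(w_if(x_i))$. Then*

$$b\ge0,\qquad\sum_{i\in S_0}\beta_i\ge0.04\,m\beta_0.\tag{24}$$

**Proof.** Put $g_i=\langle\alpha,x_i\rangle$, $\beta_\pm=\beta(\pm b)$ and $B=|\beta_+|+|\beta_-|$. Note that $\beta_0\le B$. Write $d_i=|\beta_i-\beta(w_ib)|$. Unmarked sums run over $S_+\cup S_-$.

The constraints are preserved when $\alpha$ is multiplied by a positive number. Differentiating in this direction gives

$$\sum w_i\beta_ig_i=|S_*|\beta_0s(u_1+u_2)+2m\sum_{j\in J}\lambda_j\alpha_j^2\ge0.$$

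Since $\beta$ is nonincreasing, $w_ig_i(\beta_i-\beta(w_ib))=-d_i|g_i|$. Hence, by (23),

$$\sum d_i|g_i|\le\sum w_i\beta(w_ib)g_i\le3\theta mB|\alpha|.$$

Suppose that $\alpha\ne0$. Divide the indices with $g_i\ne0$ into four groups, according to $w_i$ and the sign of $g_i$. Within each group, $d_i$ is a nondecreasing function of $|g_i|$. By (23), the sum of $|g_i|$ over each group is at least $m|\alpha|/200$. Chebyshev's sum inequality, applied in each group, gives $\sum d_i|g_i|\ge(|\alpha|/200)\sum d_i$. Therefore

$$\sum d_i\le10^{-3}mB.\tag{25}$$

This also holds when $\alpha=0$, since then every $d_i$ vanishes.

The optimality condition for $b$ reads $\sum w_i\beta_i-|S_*|\beta_0=2m\lambda_0b$. Since $|S_*|\le10^{-3}m$, (25) gives

$$\big|\,|S_+|\beta_+-|S_-|\beta_--2m\lambda_0b\,\big|\le0.002\,mB.\tag{26}$$

If $b<0$, then $\beta_+>0$ and $\beta_-\le\beta_+$. By (22), $|S_+|\beta_+-|S_-|\beta_-\ge0.15mB$ for either sign of $\beta_-$. This contradicts (26). So $b\ge0$, and $\beta_+\le\beta_0\le\beta_-$.

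If $\beta_+\le0$, then $|S_+|\beta_+-|S_-|\beta_-\le-0.15mB$, which again contradicts (26). Hence $\beta_+>0$ and $B\le2\beta_-$. Now (26) gives $\beta_+\ge0.14\beta_-$. Finally, (22) and (25) give

$$\sum_{i\in S_0}\beta_i\ge(0.3\cdot0.14-0.002)\,m\beta_-\ge0.04\,m\beta_0.\qquad∎$$

**Proof of (21).** For $\sigma\in\{-1,1\}^2$, let $z^\sigma$ be the sample obtained by multiplying block $k$ of every $\zeta_i$ by $\sigma_k$. The shifts $\tau\chi$, the points $x_*$ and the labels are unchanged. Each $z^\sigma$ has the same law as $z$, so all four are typical with probability at least $0.92$. We show that on this event

$$f_{z^\sigma}(x_*)\ge0\quad\text{for at least one }\sigma.\tag{27}$$

This implies $4\,Prob\{f_z(x_*)\ge0\}\ge0.92$, which gives (21).

Minimize $\widetilde Q_{z^\sigma}(\alpha,b)$ jointly over $\sigma$ and over $(\alpha,b)$ with $u_1,u_2\ge0$. After renaming the four samples, we may assume that the minimum is attained for $z$ itself. We claim that $u_k>0$ for every block that meets $J$.

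Suppose instead that $j\in J\cap I_k$ and $u_k=0$. At the minimizer, $m\,\partial\widetilde Q_z/\partial\alpha_j=U-W$, where

$$U=2m\lambda_j\alpha_j-\sum_{i\in S_+\cup S_-}w_i\beta_i\zeta_{ij},\qquad W=k\tau\sum_{i\in S_0}\beta_i-s|S_*|\beta_0.$$

By (22) and (24), $W\ge m\beta_0(0.04\tau-100s\varepsilon)>0$. Increasing $\alpha_j$ respects the constraints, so $U-W\ge0$.

Now change the signs on block $k$, both in $\alpha$ and in every $\zeta_i$. Because $u_k=0$, this preserves the constraints, the penalty and all the values $f(x_i)$. We obtain another joint minimizer, at which the same derivative equals $-U-W$. So $-U-W\ge0$ as well. Adding the two inequalities contradicts $W>0$, and the claim follows.

Thus no constraint is active, except those that hold identically. By convexity, $f=b+\langle\alpha,\cdot\rangle$ is the unconstrained minimizer of $\widetilde Q_z$. By (24), $f(x_*)\ge0$.

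Suppose that $f_z(x_*)<0$. Some point $f'\ne f_z$ on the segment from $f_z$ to $f$ has $f'(x_*)=0$. Then

$$Q_z(f')=\widetilde Q_z(f')\le\widetilde Q_z(f_z)\le Q_z(f_z),$$

which contradicts the uniqueness of the minimizer of $Q_z$. This proves (27) for continuously differentiable $V$.

For general $V$, take mollifications $V_n$ converging locally uniformly to $V$. They are convex and nonnegative, and $V_n'(0)<0$ for large $n$. Typicality does not depend on the loss, so one $\sigma$ satisfies (27) for infinitely many $V_n$. The corresponding minimizers are bounded and converge to the unique minimizer for $V$. Hence (27) holds for $V$. ∎

## 5 Proof of the Results

**Proof of Theorem 1.1.** We have $\lambda m\ge1$ and $\lambda R^2=1/(\lambda m)=R/\sqrt m$. So (5) follows from (8) and (11). ∎

**Proof of Theorem 1.2.** Take $D=\lceil C_1N\rceil$ with $C_1\ge C_0^2$ large, and put $\delta=R/(2\sqrt D)$. Theorem 3.2 applies when $3C_0\le R\le\sqrt N$. Let $Y=\{0,1,\dots,D\}$ and, for $1\le j\le D$,

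$$K(x,0)=1,\quad K(x,j)=x_j,\qquad\pi(0)=\tfrac12,\quad\pi(j)=\tfrac1{2D}.\tag{28}$$

The function $t'+\delta\ell_v$ has the form (2), with $\varphi(0)=2t'$ and $\varphi(j)=2\delta\sqrt Dv_j$. Since $\|\varphi\|_{L^2(\pi)}^2=2t'^2+2\delta^2D\le R^2$, it lies in $\mathcal B_R$.

Average (12) over $F$, and choose a $v$ for which the averaged integrand is at least $c\,\omega(\delta)$. By (10), $\omega(\delta)\ge c\,\omega(R/\sqrt N)$. This proves (6).

For the Gaussian kernel, identify $x$ with $x/\sqrt D$. On the unit sphere the kernel equals $e^{-1}e^{\langle x,x'\rangle}$, which is the sum of $e^{-1}(1+\langle x,x'\rangle)$ and a positive semi-definite kernel. So $t'+\delta\ell_v$ has squared norm at most $e(t'^2+\delta^2D)\le R^2$, and the same argument applies. ∎

**Proof of Theorem 1.3.** Use the kernel and distribution of Section 4. If $f_z(x_*)\ge0$, the excess error is at least $\varepsilon$. So (7) follows from (21) when $0$ is a center.

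If $0$ is not a center, then $f_z=\langle\alpha,\cdot\rangle$. For $\alpha=0$ we again have $f_z(x_*)\ge0$. For $\alpha\ne0$, the linear form is negative on at least a quarter of the sign patterns on $J$, so $Prob\{\langle\alpha,\zeta\rangle<0\}\ge1/8$. The excess error is then at least $(1-\varepsilon)/40\ge\varepsilon$. ∎

Both lower bounds also hold under the convention $Y=X$, $\pi=\rho_X$ of [20]. Replace $X$ by $X\times Y$ with marginal $\rho_X\otimes\pi$, and use the kernel $((x,y),(x',y'))\mapsto K(x,y')$. Theorem 1.3 is unchanged. In Theorem 1.2, averaging over $y$ increases neither the dimension of $F$ nor the risk.

**Corollary 5.1.** *Let $V$ be regular, with $\omega(\delta)\asymp\delta^q$ for $\delta\le1$, and let $C\le R\le\sqrt{\min(m,N)}$. Put $N_*=R^{2-2/q}m^{1/q}$. If $N\ge N_*$, the scheme of Theorem 1.1 has expected excess risk over $\mathcal B_R$ at most $CR/\sqrt m$.*

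*Conversely, suppose that a method outputs a linear combination of $N$ features chosen without the labels, and has expected excess risk at most $MR/\sqrt m$ for all kernels and distributions. Then $N\ge cM^{-2/q}N_*$.*

**Proof.** Insert $\omega(\delta)\asymp\delta^q$ in (5) and (6). The law of the chosen space is the same for all distributions with marginal $\rho_X$, so Theorem 1.2 applies to it. ∎

**Corollary 5.2.** *Let $10\le R\le\sqrt{\min(m,N)}$. Consider rules that choose a classification loss, a parameter $\lambda$ and $N$ centers for (1), possibly at random, from knowledge of $K,\pi,m,N,R$. Then, with absolute constants,*

$$\inf_{\rm rules}\ \sup_{K,\pi,\rho:\ f_c\in\mathcal B_R}\big[E\,\Re(sgn(f_z))-\Re(f_c)\big]\asymp\frac R{\sqrt{\min(m,N)}}.$$

*The hinge loss with the centers and parameter of Theorem 1.1 attains this order.*

**Proof.** The upper bound follows from (3) and (5). For $m\ge CN$, the lower bound follows from (7).

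For $m<CN$, let $n$ be a power of two in $(R^2/2,R^2]$. Take for $K$ a Hadamard matrix of order $n$, with $\pi$ uniform. Every sign vector then lies in $\mathcal B_R$. On a set of $n$ points, with $2\le n\le m$, every learning rule has expected excess error at least $c\sqrt{n/m}$ for some distribution (see [8, Chapter 14]). This gives the lower bound. ∎

The same method gives the exact order under polynomial eigenvalue decay.

**Corollary 5.3.** *Let $V$ be regular, let $\nu>1/2$, and let $C\le R\le N^\nu$. Consider kernels and marginals for which the integral operator of $\widetilde K$ on $L^2(\rho_X)$ has eigenvalues $\sigma_j\le j^{-2\nu}$. For each of them, some random space $F$ of dimension at most $N$, chosen without the labels, makes the left side of (6) at most $C\omega(RN^{-\nu})$ for all $\rho$ with that marginal. For one of them, the conclusion of Theorem 1.2 holds with right side $c\,\omega(RN^{-\nu})$. The constants depend on $V$ and $\nu$.*

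**Proof.** For the lower bound, multiply $K(x,j)$ in (28) by $\sqrt D(D+1)^{-\nu}$ for $j\ge1$. The nonzero eigenvalues are then $1/2$ and, with multiplicity $D$, $(D+1)^{-2\nu}/2$. Repeat the proof of Theorem 1.2 with $\delta=R(D+1)^{-\nu}/2$.

For the upper bound, let $n=\lfloor N/2\rfloor$, and let $\Pi$ project $L^2(\rho_X)$ onto the first $n$ eigenfunctions. Put

$$k_y=(I-\Pi)K(\cdot,y),\qquad\Sigma=\int\|k_y\|^2d\pi=\sum_{j>n}\sigma_j,$$

with norms in $L^2(\rho_X)$. If $\Sigma=0$, take $F$ to be the range of $\Pi$. Otherwise draw $y_1,\dots,y_n$ independently from $\Sigma^{-1}\|k_y\|^2d\pi$, and add the functions $k_{y_j}$ to that range. For $f\in\mathcal B_R$ represented by $\varphi$, the element

$$\Pi f+\frac\Sigma n\sum_{j=1}^n\varphi(y_j)\frac{k_{y_j}}{\|k_{y_j}\|^2}$$

of $F$ has mean $f$. Its mean squared distance from $f$ is at most $\Sigma R^2/n\le CR^2N^{-2\nu}$. Now apply (9) as in Theorem 3.1. ∎

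For the hinge loss, the rate $R/\sqrt m$ on this class therefore requires $N$ of order $m^{1/(2\nu)}$. This matches the leverage score bounds of [1, 7] up to logarithms.

**Remark 5.1.** Convexity is essential in Theorem 1.3, as an argument of [2] shows. Let $f_c\in\mathcal B_R$, and discard the values of $\varphi$ that exceed $4R^2$ in absolute value. This changes the represented function by at most $1/4$. By Bernstein's inequality, the resulting average over $N$ random centers has the wrong sign at a given point with probability at most $e^{-cN/R^2}$. The signs of functions in the span of the centers form a class of VC dimension at most $N$. So minimizing the empirical misclassification error over that span gives expected excess error at most

$$e^{-cN/R^2}+C\sqrt{N/m}.$$

For $N$ a suitable multiple of $R^2\log m$, this is $O(R\sqrt{\log m/m})$. By Corollary 5.2, scheme (1) needs at least $cm/\log m$ centers to reach the same worst-case accuracy.

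## References

[1] F. Bach, On the equivalence between kernel quadrature rules and random feature expansions, *J. Mach. Learn. Res.*, 18(21), 2017, pp. 1-38.

[2] M.-F. Balcan, A. Blum, N. Srebro, A theory of learning with similarity functions, *Mach. Learn.*, 72, 2008, pp. 89-112.

[3] S. Ben-David, D. Loker, N. Srebro, K. Sridharan, Minimizing the misclassification error rate using a surrogate convex loss, *Proc. ICML*, 2012.

[4] J. Bourgain, J. Lindenstrauss, V. Milman, Approximation of zonoids by zonotopes, *Acta Math.*, 162, 1989, pp. 73-141.

[5] N. Cesa-Bianchi, Y. Mansour, O. Shamir, On the complexity of learning with kernels, *Proc. COLT*, 2015.

[6] A. Daniely, N. Linial, S. Shalev-Shwartz, The complexity of learning halfspaces using generalized linear methods, *Proc. COLT*, 2014.

[7] A. Della Vecchia, E. De Vito, J. Mourtada, L. Rosasco, The Nyström method for convex loss functions, *J. Mach. Learn. Res.*, 25, 2024.

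[8] L. Devroye, L. Györfi, G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, New York, 1996.

[9] P. Kamath, O. Montasser, N. Srebro, Approximate is good enough: probabilistic variants of dimensional and margin complexity, *Proc. COLT*, 2020.

[10] S. Lanthaler, N. H. Nelsen, Error bounds for learning with vector-valued random features, *Adv. Neural Inf. Process. Syst.*, 36, 2023.

[11] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[12] D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.*, 63, 1978, pp. 207-212.

[13] Z. Li, Sharp analysis of random Fourier features in classification, *Proc. AAAI*, 2022.

[14] Z. Li, J.-F. Ton, D. Oglic, D. Sejdinovic, Towards a unified analysis of random Fourier features, *J. Mach. Learn. Res.*, 22, 2021.

[15] P. M. Long, R. A. Servedio, Random classification noise defeats all convex potential boosters, *Mach. Learn.*, 78, 2010, pp. 287-304.

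[16] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[17] A. Rahimi, B. Recht, Weighted sums of random kitchen sinks: replacing minimization with randomization in learning, *Adv. Neural Inf. Process. Syst.*, 21, 2008.

[18] A. Rudi, L. Rosasco, Generalization properties of learning with random features, *Adv. Neural Inf. Process. Syst.*, 30, 2017.

[19] S. Shalev-Shwartz, N. Srebro, T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, *SIAM J. Optim.*, 20, 2010, pp. 2807-2832.

[20] B. H. Sheng, D. H. Xiang, The consistency analysis of coefficient regularized classification with convex loss, *WSEAS Trans. Math.*, 10, 2011.

[21] C. Wang, On the optimality of random features under general conditions: misspecified cases and robust learning, arXiv:2610.18333, 2026.

[22] T. Zhang, Statistical behavior and consistency of classification methods based on convex risk minimization, *Ann. Statist.*, 32, 2004, pp. 56-85.
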